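\documentclass{llncs}

\usepackage{amsmath,amssymb,microtype,enumerate,booktabs,tikz}

\renewcommand*{\ge}{\geqslant}
\renewcommand*{\le}{\leqslant}
\newcommand{\port}[3]{#1 \to #2 \mid #3}

\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{The Core and Strict Core of Additive Hedonic Games on Planar Graphs of Small Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Additive Hedonic Games on Planar Graphs of Small Degree}
\institute{}
\maketitle

\begin{abstract}
Peters (2017) showed that it is $\Sigma_2^p$-complete to decide whether a symmetric additive hedonic game has a core-stable, or a strict-core-stable, partition, even when the graph of non-zero valuations has maximum degree~10. For the strict core we lower the degree to~3, using symmetric valuations in $\{-1,0,1\}$ and planar bipartite graphs of arbitrarily large girth. For the core we prove $\Sigma_2^p$-completeness for symmetric games on planar graphs of maximum degree~4, and for symmetric games on bipartite graphs of maximum degree~5. If symmetry is not required, the core problem is also $\Sigma_2^p$-complete on planar bipartite graphs of maximum degree~3. Both problems are known to be tractable for maximum degree~2, so the two bounds of~3 are optimal unless $\mathrm{P}=\mathrm{NP}$. The core of symmetric games of maximum degree~3 remains open.
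\end{abstract}

\section{Introduction}

Consider a group of agents who have to split into coalitions, and who judge the result only by the company they end up in. This situation is a \emph{hedonic game} \cite{Banerjee2001,Bogomolnaia2002}. In an \emph{additive} hedonic game, every agent gives a numerical value to every other agent, and her utility is the total value of her coalition partners. The non-zero values form a graph on the agents, which we may think of as a social network of likes and dislikes.

A partition is in the \emph{core} if no set of agents can break away so that all of them gain. It is in the \emph{strict core} if no set can break away so that one of them gains and none loses. Either may be empty, and it is very hard to tell when this happens. Woeginger \cite{Woeginger2013} proved that non-emptiness of the core of an additive game is $\Sigma_2^p$-complete. Peters \cite{Peters2017} proved this for both the core and the strict core, even for symmetric valuations and graphs of maximum degree~10. He asked whether the degree can be lowered, and what happens on planar graphs and on bipartite graphs.

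We answer these questions for both solution concepts; see Table~\ref{tab:results}. Games of maximum degree~2 can be solved in polynomial time \cite{Peters2016}. Our results therefore locate the exact degree at which both problems become hard for additive games: they pass from $\mathrm{P}$ at degree~2 to $\Sigma_2^p$-complete at degree~3. For the strict core the same jump occurs under symmetry, and with only one positive and one negative value. For the core of symmetric games we reach degree~4, and we leave degree~3 undecided.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l l l c l}
\toprule
Concept & Valuations & Graph & Degree & Reference\\
\midrule
both & symmetric & any & 10 & \cite{Peters2017}\\
\midrule
strict core & symmetric, in $\{-1,0,1\}$ & planar and bipartite & 3 & Theorem~\ref{thm:strict}\\
core & symmetric & planar & 4 & Theorem~\ref{thm:core}\\
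core & symmetric & bipartite & 5 & Corollary~\ref{cor:bip}\\
core & may be asymmetric & planar and bipartite & 3 & Theorem~\ref{thm:asym}\\
\bottomrule\\
\end{tabular}
\caption{Restrictions under which existence of a stable partition is $\Sigma_2^p$-complete. In every row the valuations come from a fixed finite set. Theorems~\ref{thm:strict} and~\ref{thm:asym} also allow any fixed lower bound on the girth.}
\label{tab:results}
\end{table}

Small degree is an obstacle because the usual way to keep an agent out of unwanted coalitions is to give her a helper and several enemies, and this uses up her edges. We first reduce quantified satisfiability to a problem about planar networks of degree~3. We then simulate these networks in three different ways, one for each theorem.

\section{Preliminaries}

An \emph{additive hedonic game} consists of a finite set of agents and an integer \emph{valuation} $v_i(j)$ for all agents $i,j$, where $v_i(i)=0$. It is \emph{symmetric} if $v_i(j)=v_j(i)$ throughout. A \emph{coalition} is a non-empty set $S$ of agents, and the \emph{utility} of $i\in S$ is $\sum_{j\in S}v_i(j)$. For a partition $\pi$ of the agents, $\pi(i)$ is the coalition containing~$i$, and the utility of $i$ in $\pi$ is her utility in $\pi(i)$.

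A coalition $S$ \emph{blocks} $\pi$ if each of its members has higher utility in $S$ than in~$\pi$. It \emph{weakly blocks} $\pi$ if no member has lower utility and some member has higher utility. A partition is \emph{core-stable} if nothing blocks it, and \emph{strict-core-stable} if nothing weakly blocks it. Under either notion, a stable partition is \emph{individually rational}: no utility is negative, since otherwise a singleton would block.

The \emph{graph} of the game has an edge $ij$ whenever $v_i(j)\ne0$ or $v_j(i)\ne0$. We specify a symmetric game by the weights on the edges of its graph. The \emph{girth} of a graph is the length of a shortest cycle.

Both existence problems ask for a partition against which every coalition fails a polynomial-time test. They therefore lie in $\Sigma_2^p$, and we only need to prove hardness below.

\section{Related Work}

NP-hardness of the two existence problems is due to Sung and Dimitrov \cite{Sung2010}, and for symmetric games to Aziz et al.\ \cite{Aziz2013}. The latter paper adapts an example of Banerjee et al.\ \cite{Banerjee2001} to obtain a symmetric game with six agents and an empty core, and uses it as a gadget. Our two reductions for the core follow this established method of attaching a small game that is unstable unless one of its agents is lured away. We need sparser gadgets, which we construct in Lemmas~\ref{lem:six} and~\ref{lem:cube}.

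The closest results are the $\Sigma_2^p$-completeness theorems of Woeginger \cite{Woeginger2013} and Peters \cite{Peters2017}. From them we take the overall plan: a partition encodes an assignment to the outer variables of a formula, and a blocking coalition encodes an assignment to the inner ones. From \cite{Peters2017} we also take the use of helpers to guarantee an agent a minimum utility. Ohta et al.\ \cite{Ohta2017} prove $\Sigma_2^p$-completeness of both problems for valuations in $\{-n,0,1\}$, where $n$ is the number of agents, using games that are neither symmetric nor of bounded degree. The proof of Theorem~\ref{thm:strict} also works with $-n$ in place of $-1$, so it strengthens their result for the strict core.

Peters \cite{Peters2016} shows that both problems can be solved in polynomial time when the treewidth and the maximum degree are bounded. This covers maximum degree~2. Hanaka et al.\ \cite{Hanaka2024} study the core of symmetric games under structural parameters. They prove $\Sigma_2^p$-completeness for bounded vertex cover number, and a double-exponential lower bound in the treewidth for bounded degree, assuming the Exponential Time Hypothesis. Chen et al.\ \cite{Chen2023} consider friend-oriented preferences, and show that \emph{verifying} a (strict-)core-stable partition is coNP-complete for planar friendship graphs of maximum degree~4. We know of no earlier $\Sigma_2^p$-hardness result for our two problems on planar graphs or for a maximum degree below~10.

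\section{A Hard Problem on Planar Networks}
\label{sec:networks}

Our starting point is the following problem. Building on Lichtenstein \cite{Lichtenstein1982}, Gutner \cite[Lemma~3.1]{Gutner1996} proved that its complement is $\Pi_2^p$-complete, so it is $\Sigma_2^p$-complete.

\noindent
\rule{\textwidth}{0.8pt}
\textbf{FALSE PLANAR $\boldsymbol{\forall\exists}$-3CNF}\\[-6pt]
\rule{\textwidth}{0.5pt}
\textbf{Instance:} A formula $\forall x_1,\dots,x_m\,\exists y_1,\dots,y_n\;\phi$, where $\phi$ is in conjunctive normal form, every clause has three distinct variables, every variable is in at most three clauses, and the variable--clause incidence graph is planar.\\[3pt]
\textbf{Question:} Is the formula false?\\[-6pt]
\rule{\textwidth}{0.8pt}

A \emph{network} is a directed graph drawn in the plane without crossings. It may have parallel arcs but no loops. Each node is of one of the following types.
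\begin{itemize}
\item A \emph{relay} has one in-arc and one out-arc.
\item A \emph{fork} or a \emph{choice} has one in-arc and two out-arcs.
\item A \emph{join} has two in-arcs and one out-arc. Some joins are designated \emph{exclusive}, and some exclusive joins are designated \emph{switches}.
\end{itemize}
A \emph{flow} is a non-empty set $F$ of arcs with two properties.
\begin{enumerate}[(F1)]
\item If a node has an in-arc in $F$, then all its out-arcs are in $F$, except that for a choice one out-arc is enough.
\item No exclusive join has both its in-arcs in $F$.
\end{enumerate}
A \emph{setting} $\sigma$ \emph{shuts} exactly one in-arc of each switch. A flow is \emph{open} under $\sigma$ if it contains no shut arc, and $\sigma$ is \emph{dry} if no flow is open under it.

\begin{proposition}
\label{prop:network}
From an instance of \textup{FALSE PLANAR $\forall\exists$-3CNF} one can construct in polynomial time a network $N$ such that
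\begin{enumerate}[(i)]
\item $N$ is strongly connected and has no relays;
\item some directed cycle of forks and non-exclusive joins, the \emph{root cycle}, is contained in every flow;
\item $N$ has a dry setting if and only if the formula is false.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that there is a clause and that every variable occurs. Fix a plane drawing of the incidence graph. For each occurrence of a literal $\ell$ in a clause, take new existential variables $u,u'$, replace the occurrence by $u$, and add the clauses $\lnot u\lor u'$ and $\lnot u'\lor\ell$. This subdivides an edge of the drawing and does not change the truth value of the formula.

We now replace the vertices of the drawing by gadgets. The gadgets have \emph{stubs}, which are arcs with a loose end in a face of the drawing.
\begin{itemize}
\item \emph{Variables.} A variable $z$ has at most three edges, so its positive occurrences are consecutive around it. Hence we can draw a short curve through $z$ with the positive occurrences on one side and the negative ones on the other. Widen the curve into two directed paths $P_z$ and $P_{\lnot z}$ from a choice $s_z$ to an exclusive join $j_z$. The path $P_\ell$ has one non-exclusive join for each occurrence of $\ell$. One stub enters $s_z$ and one leaves $j_z$. If $z$ is universal, then $j_z$ is a switch.

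The gadgets of the two new variables $u,u'$ on an edge run across that edge. We let them run in opposite directions.
\item \emph{Clauses.} A clause becomes a tree of one or two choices, entered by a stub. Its outgoing arcs follow the edges of the drawing to the joins for its literals.
\item \emph{Faces.} In each face draw a small directed cycle, its \emph{bus}, with one node for each stub in the face; there are at least two. Attach the stubs to these nodes without crossings. The node is a fork if its stub leaves the bus, and a non-exclusive join otherwise.
\end{itemize}

If two faces share an edge, the gadgets of $u$ and $u'$ connect their buses in both directions. Every node lies on a walk from a bus to a bus. This gives~(i).

Let $F$ be a flow. The network without the buses is acyclic, so following arcs of $F$ forwards we reach a bus. By (F1), $F$ contains this bus and all stubs leaving it. If $F$ contains the stub entering a variable gadget, it also contains the stub leaving it. Hence $F$ contains every bus and every stub, and any bus can serve as the root cycle. This gives~(ii).

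Settings correspond to assignments of the universal variables, where we shut the last arc of $P_\ell$ if $\ell$ is false. Suppose that $F$ is open under such a setting. Each $j_z$ has exactly one in-arc in $F$. Declare $\ell$ true if the last arc of $P_\ell$ is in $F$; this extends the given assignment. From each clause gadget, $F$ enters $P_\ell$ for some literal $\ell$ of the clause and then follows $P_\ell$ to its end. So all clauses are satisfied. Conversely, a satisfying extension gives an open flow: take all buses and stubs, the paths $P_\ell$ of the true literals, and a path through each clause gadget to a true literal. Thus a setting is dry exactly if its assignment has no satisfying extension, which gives~(iii).
\end{proof}

Two remarks will be useful. First, we may \emph{subdivide} arcs by relays, with a setting shutting the last piece of a subdivided arc. Subdividing a flow gives a flow. Conversely, given a flow $F$ of the subdivided network, the original arcs whose last piece is in $F$ form a flow. Hence (iii) is preserved, and so is (ii), by applying (F1) around the subdivided root cycle.

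Second, call a flow \emph{trimmed} if the tail of each of its arcs has an in-arc in the flow. Every flow contains a trimmed flow. Indeed, we can repeatedly delete offending arcs; this preserves (F1) and (F2), and it never touches a directed cycle, of which a flow has at least one.

\section{Strict Core for Symmetric Games}

We begin with the strict core, for which all our restrictions can be imposed at once.

\begin{theorem}
\label{thm:strict}
For every fixed $g$, it is $\Sigma_2^p$-complete to decide whether an additive hedonic game has a strict-core-stable partition, even if the valuations are symmetric and lie in $\{-1,0,1\}$, and the graph is planar and bipartite with maximum degree~3 and girth at least~$g$.
\end{theorem}

The idea is to tie agents together into teams, which can have many neighbours although each agent has only three. A \emph{diagram} consists of a set of \emph{teams}, some pairs of teams called \emph{rivals}, some pairs called \emph{links}, and some \emph{ports} $\port{A}{B}{C}$ on three distinct teams. Here $A$ is the \emph{owner} of the port, and $B$ and $C$ are its \emph{targets}. \emph{The two targets of a port are always rivals.} The graph of the diagram has a vertex for each team and each port, an edge for each rivalry and each link, and an edge from each port to each of its three teams.

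Suppose that this graph is drawn in the plane without crossings and that every team has degree at least~2. We turn the diagram into a symmetric game. Replace each team by a tree of maximum degree~3 that has one leaf for each incident edge, in the given cyclic order. As an exception, for each rivalry one of the two teams gets two consecutive leaves. To \emph{add a socket} at a leaf means to give the team a new vertex, the \emph{socket}, attached to the leaf by two parallel edges. Now connect the teams.
\begin{itemize}
\item For a rivalry, join the single leaf of one team to the two leaves of the other by edges of weight $-1$.
\item For a port $\port{A}{B}{C}$, add sockets at the leaves of $B$ and $C$. Join both by edges of weight~1 to the leaf of $A$, which we call a \emph{port agent}. The \emph{partner} of these sockets is the team~$A$.
\item For a link, add sockets at both leaves and join them by an edge of weight~1. The partner of each is the team of the other.
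\end{itemize}
Finally, replace each tree edge and each of the parallel edges by a path of at least $\max(g,2)$ edges of weight~1. We call the edges of these paths \emph{internal}, and we identify a team with its set of agents.

The resulting graph is planar and has maximum degree~3. The non-internal edges form vertex-disjoint paths, so every cycle traverses a whole internal path, and the girth is at least~$g$. To make the graph bipartite, 2-colour the vertices present before the last step so that the non-internal edges are properly coloured, and give each internal path the parity that its ends require.

Call a coalition \emph{closed} if it is a union of teams, contains no two rivals, and contains a target of every port whose owner it contains. A socket is \emph{filled} in a closed coalition if the coalition contains both it and its partner. In a closed coalition, a port agent has utility~2, and a socket has utility 3 if filled and 2 otherwise. Every other agent, called \emph{plain}, is with all her positive neighbours and with none of her negative ones.

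\begin{lemma}
\label{lem:teams}
Every strict-core-stable partition of this game consists of closed coalitions. A partition $\pi$ into closed coalitions is weakly blocked by $S$ if and only if
\begin{enumerate}[(a)]
\item $S$ is closed,
\item every socket in $S$ that is filled in $\pi$ is filled in $S$, and
\item some socket is filled in $S$ but not in $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be strict-core-stable, and let $i$ be an agent with no negative edges. If $i$ has utility at most~1 and has a neighbour $j\notin\pi(i)$, then $\pi(j)\cup\{i\}$ weakly blocks, since $j$ gains and nobody loses. Applied to the inner vertices of internal paths, this shows that no team is split. Applied to port agents, it shows that each owner is with a target. Two rivals are not together, since the single leaf of their rivalry would have utility $-1$. So all coalitions of $\pi$ are closed.

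Now let $\pi$ be any partition into closed coalitions. By the utilities listed above, a closed coalition weakly blocks $\pi$ exactly if (b) and (c) hold. It remains to show that a weakly blocking coalition $S$ is closed.

A plain agent already has her highest possible utility. If she is in $S$, then $S$ contains all her positive neighbours and none of her negative ones. The plain agents of a team are connected by internal edges, and every other agent of the team is adjacent to one of them. So if $S$ contains a plain agent, it contains her whole team and no rival of it. A socket in $S$ needs utility at least~2, hence an internal neighbour, and so it also brings its whole team. A port agent in $S$ needs two of her three neighbours. She cannot have both sockets, because their teams are rivals. So $S$ contains her own team and one target.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:strict}]
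Let $N$ be the network of Proposition~\ref{prop:network}, and let $r$ be an arc of its root cycle. We build the following diagram.
\begin{itemize}
\item Each face of $N$ has a \emph{face team}.
\item Each arc $e$ lies on a cycle, so it separates two different faces. Write $C_e^0$ and $C_e^4$ for their face teams. Add teams $T_e$, and $C_e^i$ and $H_e^i$ for $i=1,2,3$, with the ports
\begin{gather*}
\port{C_e^0}{T_e}{C_e^1},\qquad \port{C_e^4}{T_e}{C_e^3},\\
\port{C_e^i}{H_e^i}{C_e^{i-1}},\qquad \port{C_e^i}{H_e^i}{C_e^{i+1}}\qquad(i=1,2,3).
\end{gather*}
We call $C_e^0,\dots,C_e^4$ the \emph{chain} of $e$. The chain will signal that $e$ is in a flow, and $T_e$ that it is not.
\item At a fork or join, $C_e^2$ and $T_f$ are rivals for each in-arc $e$ and each out-arc $f$.
\item At an exclusive join with in-arcs $e,e'$, the teams $C_e^2$ and $C_{e'}^2$ are also rivals.
\item At a switch with in-arcs $e,e'$, further add two rival teams $Z_e$ and $Z_{e'}$. Link both to the face team of the corner between $e$ and $e'$. Make $Z_e$ a rival of $C_e^2$, and $Z_{e'}$ a rival of $C_{e'}^2$.
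\item At a choice $c$ with in-arc $e$, name the out-arcs $f$ and $f'$. Add teams $X_c$ and $Y_c$ and the port $\port{T_f}{X_c}{Y_c}$. Make $X_c$ a rival of $T_{f'}$, and $Y_c$ a rival of $C_e^2$.
\item Add teams $W$ and $W'$ and the port $\port{C_r^0}{W}{W'}$. Make $W'$ a rival of $T_r$.
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[tm/.style={draw,rounded corners,inner sep=2pt},pt/.style={circle,fill,inner sep=1.3pt},scale=1.15]
\foreach \i in {0,...,4} \node[tm] (C\i) at (2*\i,0) {$C_e^{\i}$};
\node[tm] (H1) at (2,1.5) {$H_e^1$};
\node[tm] (H2) at (4,-1.2) {$H_e^2$};
\node[tm] (H3) at (6,1.5) {$H_e^3$};
\node[tm] (T) at (4,-2.6) {$T_e$};
\foreach \px/\py/\ow/\ta/\tb in {1.35/0.5/C1/H1/C0, 2.65/0.5/C1/H1/C2, 5.35/0.5/C3/H3/C2, 6.65/0.5/C3/H3/C4, 3.3/-0.4/C2/H2/C1, 4.7/-0.4/C2/H2/C3, 1.9/-0.9/C0/T/C1, 6.1/-0.9/C4/T/C3}{
  \node[pt] (p) at (\px,\py) {};
  \draw[very thick] (\ow)--(p);
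  \draw (p)--(\ta) (p)--(\tb);
  \draw[dashed] (\ta)--(\tb);}
\draw[->] (9,-2)--node[right]{$e$}(9,1.2);
\end{tikzpicture}
\caption{The gadget for an arc $e$. Dots are ports, thick lines lead to their owners, and dashed lines are rivalries. The team $T_e$ faces the tail of $e$, and $C_e^2$ faces its head.}
\label{fig:arc}
\end{figure}

Every team has degree at least~2, and the diagram is planar. To see the latter, put each face team in its face and draw the gadget of Figure~\ref{fig:arc} along the dual edge of each arc. Every node of $N$ then lies in a region bounded by three gadgets, from which we can reach the three face teams, $C_e^2$ for each in-arc $e$, and $T_f$ for each out-arc $f$. At a fork or join, we draw two or three sides of a triangle in this region. At a switch, $Z_e$ and $Z_{e'}$ go into the corner cut off by the side $C_e^2C_{e'}^2$. At a choice, the port forms a triangle with $X_c$ and $Y_c$, and each corner of the triangle has one edge to the boundary. Finally, $W$, $W'$ and their port are drawn alongside the two edges that lead from $C_r^0$ to $T_r$.

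We record three facts about closed coalitions.
\begin{enumerate}[(1)]
\item A closed coalition that contains two consecutive teams of a chain contains the whole chain. Indeed, let $1\le i\le3$. If $C_e^i$ and one of $C_e^{i\pm1}$ are present, then $H_e^i$ is absent, so the other is present too. Consequently, a closed coalition containing $C_e^0$ or $C_e^4$ contains either $T_e$ or the whole chain, and not both.
\item Let $S$ be closed and contain all face teams, and put $F(S)=\{e:T_e\not\subseteq S\}$. Then $F(S)$ is empty or a flow, and it has no arc $e$ with $Z_e\subseteq S$. Indeed, $e\in F(S)$ implies $C_e^2\subseteq S$ by (1). The rivalries then give the claim about $Z_e$, property (F2), and property (F1) at forks and joins. At a choice $c$, if $e\in F(S)$ and $f\notin F(S)$, then $S$ contains $T_f$ but not $Y_c$. So it contains $X_c$, and $f'\in F(S)$.
\item Let $\sigma$ be a setting, and let $F$ be empty or an open flow. Let $S(\sigma,F)$ consist of all face teams, the chains of the arcs in $F$, the teams $T_e$ for $e\notin F$, the teams $Z_e$ for shut $e$, and $W$. At each choice $c$ with $f\notin F$, also include $X_c$ if $e\in F$, and $Y_c$ otherwise. Every port owned by one of these teams has a target among them. By (F1), (F2) and openness, no two of them are rivals. So $S(\sigma,F)$ is closed.
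\end{enumerate}

We claim that the game of this diagram has a strict-core-stable partition if and only if $N$ has a dry setting.

\smallskip
$\impliedby$: Let $\sigma$ be dry. Let $\pi$ consist of $S(\sigma,\emptyset)$, the coalitions $C_e^i\cup H_e^i$ for $i=1,2,3$, and each remaining team on its own. All these coalitions are closed. Suppose that $S$ weakly blocks $\pi$, so that (a)--(c) of Lemma~\ref{lem:teams} hold.

The socket in (c) is not filled in $\pi$. So it joins two consecutive teams of a chain, or it lies in some $X_c$ or in $W'$, or it belongs to the link of some $Z_e$ where $e$ is not shut. The sockets of each $T_e$ are filled in $\pi$, so by (b), if $S$ contains $T_e$ then it contains $C_e^0$ and $C_e^4$. With (1), it follows in each case that $S$ contains a face team. For the same two reasons, $S$ contains $C_e^0$ if and only if it contains $C_e^4$. The dual of $N$ is connected, so $S$ contains all face teams.

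By (b), $S$ now contains $Z_e$ for every shut $e$, and hence no other team $Z_e$. So the socket in (c) is of one of the other kinds. In these cases $S$ contains a chain, some $X_c$, or $W'$, and therefore misses some team $T_e$. By (2), $F(S)$ is an open flow, a contradiction.

\smallskip
$\implies$: Let $\pi$ be strict-core-stable. Its coalitions are closed. By (1), for every arc $e$ the teams $C_e^0$ and $C_e^4$ are together: either one of them is with the whole chain, or both are with $T_e$. So one coalition $S^*\in\pi$ contains all face teams.

Suppose that $F(S^*)\ne\emptyset$. Then it is a flow by (2), so it contains $r$, and $S^*$ misses $T_r$. The coalition $S^*$ contains exactly one of $W$ and $W'$. Exchanging it for the other gives a closed coalition with a newly filled socket. Neither team is the partner of a socket, so (b) holds as well, and $\pi$ is weakly blocked. Hence $F(S^*)=\emptyset$, that is, $S^*$ contains every $T_e$.

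At each switch, $S^*$ contains at most one of $Z_e$ and $Z_{e'}$. Choose a setting $\sigma$ that shuts every $e$ with $Z_e\subseteq S^*$. Suppose that a flow $F$ is open under $\sigma$, and let $S=S(\sigma,F)$. Every socket of $S$ outside the face teams is filled in $S$. A socket in a face team has as its partner some $C_e^1$, $C_e^3$ or $Z_e$. Those of the first two kinds are not filled in $\pi$, because $T_e\subseteq S^*$. Those of the third kind are filled in $S$ if they are filled in $\pi$, by the choice of $\sigma$. So (b) holds. The socket of $C_r^0$ with partner $C_r^1$ gives (c). Thus $S$ weakly blocks $\pi$, a contradiction, and $\sigma$ is dry.
\end{proof}

The proof is unchanged if the weight $-1$ is replaced by any smaller number.

\section{Core for Symmetric Games}

The teams of the previous section are held together by deviations in which most agents are indifferent, so they are of no use for the core. Instead we use a small game with an empty core in which one agent has only two neighbours. Let $\Gamma$ be the symmetric game on the agents $a,b,c,d,h,x$ with the weights
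\[
ab=3,\quad bc=4,\quad bh=5,\quad cd=3,\quad ad=ax=2,\quad ah=ch=bd=cx=-30.
\]
Its graph is planar and has maximum degree~4, and $x$ has degree~2; see Figure~\ref{fig:six}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[ag/.style={draw,circle,inner sep=0pt,minimum size=15pt},lb/.style={fill=white,inner sep=1.5pt,font=\scriptsize}]
\node[ag] (a) at (3,1.4) {$a$};
\node[ag] (c) at (3,-1.4) {$c$};
\node[ag] (h) at (0,0) {$h$};
\node[ag] (b) at (2,0) {$b$};
\node[ag] (d) at (4,0) {$d$};
\node[ag] (x) at (6,0) {$x$};
\draw (a)--node[lb]{3}(b) (b)--node[lb]{4}(c) (b)--node[lb]{5}(h) (c)--node[lb]{3}(d) (a)--node[lb]{2}(d) (a)--node[lb]{2}(x);
\draw[dashed] (a)--(h) (c)--(h) (b)--(d) (c)--(x);
\end{tikzpicture}
\caption{The game $\Gamma$. Dashed edges have weight $-30$.}
\label{fig:six}
\end{figure}

\begin{lemma}
\label{lem:six}
The game $\Gamma$ has no core-stable partition. If $x$ is deleted, it has one.
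\end{lemma}

\begin{proof}
Suppose that $\pi$ is core-stable. By individual rationality, no coalition of $\pi$ contains a negative edge. Since $\{b,h\}$ does not block, $b$ is with $h$ or with both $a$ and $c$.

If $b$ is with $a$ and $c$, then $d$ and $x$ are elsewhere and have utility~0, while $a$ has utility~3. So $\{a,d,x\}$ blocks. If $b$ is with $h$, then $b$ has utility~5 and $c$ has utility at most~3. The coalition $\{a,b,c\}$ offers its members the utilities $3,7,4$, so $a$ must have utility at least~3 in $\pi$. Thus $a$ is with $d$ and $x$, and $c$ is elsewhere. Now $c$ has utility~0 and $d$ has utility~2, so $\{c,d\}$ blocks.

Without $x$, take the partition $\{a,b,c\},\{d\},\{h\}$. Each of $a,b,c$ has her highest utility among the coalitions without a negative edge, so none of them is in a blocking coalition. Without them, $d$ and $h$ cannot gain.
\end{proof}

\begin{theorem}
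\label{thm:core}
It is $\Sigma_2^p$-complete to decide whether an additive hedonic game has a core-stable partition, even if the valuations are symmetric and lie in $\{-30,0,2,3,4,5,9\}$, and the graph is planar with maximum degree~4.
\end{theorem}

\begin{proof}
Take the network of Proposition~\ref{prop:network}, subdivide every arc by one relay, and call the result $N$. We use the following agents and edges.
\begin{itemize}
\item Each node becomes a \emph{cell}, whose agents are pairwise joined by edges of weight~9. The cell of a fork has three agents, one \emph{serving} each of its arcs. Every other cell has an \emph{in-agent} serving the in-arcs and an \emph{out-agent} serving the out-arcs.
\item For each arc, an \emph{arc edge} of weight~3 joins the two agents who serve it.
\item For each arc $e$, a copy of $\Gamma$ is drawn just to the left of $e$. Its agent $x$ is called $x_e$. She has an edge of weight~2 to an agent $p_e$ in the cell of the tail of $e$, and an edge of weight $-30$ to an agent in the cell of the head. At each end we use the agent who serves $e$, with one exception: if that agent serves two arcs and the copy is not in the corner between them, we use the other agent of the cell.
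\item For each exclusive join, an edge of weight $-30$ joins the in-agents of the two relays that precede it.
\item For each switch, a \emph{switch agent} has edges of weight~3 to the out-agents of these two relays.
\end{itemize}

The graph is planar. Each copy of $\Gamma$ is attached only through $x_e$, whose two new edges run alongside $e$. In the exceptional case one of them continues alongside the edge of the cell, which borders the same face. The edges of the last two items lie in the face between the two in-arcs of the join.

Table~\ref{tab:degrees} shows that cell agents have degree at most~4, and the same is true of all other agents. Every cell agent is $p_e$ for at most one arc $e$. Her positive edges leaving the cell have total weight at most $3+3+2=8$. So if her cell has $k$ agents, then
\begin{equation}
\label{eq:cell}
\text{without her whole cell she has utility at most } 9(k-2)+8<9(k-1).
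\end{equation}
No agent has positive edges of total weight above~23, so both ends of a negative edge have negative utility whenever they are together.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l c c c c}
\toprule
Agent & Cell edges & Arc edges & Edges to agents $x_e$ & Others\\
\midrule
in a fork & 2 & 1 & 1 & 0\\
in a relay & 1 & 1 & 1 & $\le1$\\
serving two arcs & 1 & 2 & 1 & 0\\
cell-mate of the latter & 1 & 1 & 2 & 0\\
\bottomrule\\
\end{tabular}
\caption{The edges at a cell agent in the proof of Theorem~\ref{thm:core}.}
\label{tab:degrees}
\end{table}

We claim that the game has a core-stable partition if and only if $N$ has a dry setting.

\smallskip
$\impliedby$: Let $\sigma$ be dry. Form one coalition for each cell. Add each $x_e$ to the coalition of $p_e$, and add each switch agent to the coalition of the relay whose out-arc is shut. Partition the rest of each copy of $\Gamma$ stably, using Lemma~\ref{lem:six}. No utility in this partition $\pi$ is negative.

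Suppose that $S$ blocks $\pi$. Then $S$ contains no negative edge, and by \eqref{eq:cell} it contains every cell that it meets. A switch agent has utility~3, so to gain she needs the cells of both her relays. These are joined by a negative edge, so $S$ contains no switch agent. Next, consider the out-agent of a relay whose out-arc is shut. In $S$ she would lose 3 from the switch agent and gain at most 3 from her arc edge. So her cell is not in $S$.

A cell agent in $S$ can only gain through an arc edge, so at least one of her arc edges lies in $S$. Suppose that $S$ contains a cell, and let $F$ be the set of arcs whose arc edges lie in $S$. Then $F$ is non-empty and satisfies (F1). It satisfies (F2) because of the negative edges at exclusive joins, and it contains no shut arc. This is impossible, since $\sigma$ is dry.

So $S$ contains no cell. Each $x_e$ has utility~2 and cannot get more without $p_e$, so $S$ contains no $x_e$. Then the part of $S$ in some copy of $\Gamma$ blocks the stable partition chosen there, a contradiction.

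\smallskip
$\implies$: Let $\pi$ be core-stable. No coalition of $\pi$ contains a negative edge. No cell is split, for by \eqref{eq:cell} a split cell would block. Each $x_e$ is with $p_e$: otherwise every agent of her copy of $\Gamma$ would have the same utility as in the partition that $\pi$ induces on the copy, and Lemma~\ref{lem:six} would give a blocking coalition. Since $x_e$ has a negative edge to the cell of the head of $e$, the cells at the two ends of an arc are in different coalitions. Thus an agent in a cell of size $k$ has utility at most $9(k-1)+2$, unless she is with an adjacent switch agent.

A switch agent is with at most one of her two relays. Let $\sigma$ shut the out-arc of that relay, or either in-arc of the switch if there is no such relay. Suppose that some flow is open under $\sigma$, and take a trimmed open flow $F$. Let $S$ be the union of the cells of the nodes on $F$. A relay on $F$ has its out-arc in $F$. So $S$ contains no negative edge, by (F2), and no member of $S$ is with an adjacent switch agent in $\pi$. As $F$ is trimmed, every member of $S$ serves an arc of $F$, and so has utility at least $9(k-1)+3$ in $S$. Hence $S$ blocks $\pi$, a contradiction, and $\sigma$ is dry.
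\end{proof}

At the price of one more neighbour, we can have a bipartite graph instead of a planar one.

\begin{corollary}
\label{cor:bip}
It is $\Sigma_2^p$-complete to decide whether an additive hedonic game has a core-stable partition, even if the valuations are symmetric and come from a fixed finite set, and the graph is bipartite with maximum degree~5.
\end{corollary}

\begin{proof}
Take a game from Theorem~\ref{thm:core}. Replace each agent $i$ by twins $i_0,i_1$ joined by an edge of weight 241, and replace each edge $ij$ by edges $i_0j_1$ and $i_1j_0$ of the same weight. The edges of the second kind contribute between $-120$ and $120$ to any utility. So a partition that separates two twins is blocked by them. In any other partition all utilities exceed 120, so a blocking coalition separates no twins either. In coalitions that separate no twins, the utilities are those of the original game plus 241. Hence the two games have core-stable partitions in the same cases.
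\end{proof}

\section{Core for Games without Symmetry}

Without symmetry, a single edge can express liking in one direction and dislike in the other. This brings the degree down to~3 for the core as well.

\begin{theorem}
\label{thm:asym}
For every fixed $g$, it is $\Sigma_2^p$-complete to decide whether an additive hedonic game, not necessarily symmetric, has a core-stable partition, even if the valuations lie in $\{-9,\dots,6\}$ and the graph is planar and bipartite with maximum degree~3 and girth at least~$g$.
\end{theorem}

A network with at most one arc between any two nodes defines a game on its nodes. For each arc $(u,w)$, put
\[
v_u(w)=5,\qquad
v_w(u)=\begin{cases}
-9&\text{if $w$ is a fork,}\\
-2&\text{if $w$ is a non-exclusive join,}\\
-4&\text{otherwise.}
\end{cases}
\]
Let $A(S)$ be the set of arcs with both ends in the coalition $S$. A node with an in-arc in $A(S)$ has utility at least~1 if $A(S)$ satisfies (F1) and (F2) at that node. Otherwise it has utility at most $-2$. We obtain the following observation.
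\begin{itemize}
\item[$(*)$] If no node in $S$ has negative utility, then $A(S)$ is empty or a flow. This stays true if each node may receive an extra utility of at most~1.
\end{itemize}

Again we need a game with an empty core. Consider the network with exclusive joins $j_0,j_1,j_2$, choices $s_0,s_1,s_2$, a non-exclusive join $J$, a fork $K$, and the arcs
\begin{gather*}
j_0\to s_0,\quad j_1\to s_1,\quad j_2\to s_2,\quad J\to K,\\
s_0\to j_2,\quad s_1\to j_2,\quad s_0\to J,\quad s_1\to J,\\
s_2\to j_0,\quad s_2\to j_1,\quad K\to j_0,\quad K\to j_1.
\end{gather*}
Its underlying graph is the cube, which is planar. Subdivide each arc other than the three arcs $j_i\to s_i$ by any positive number of relays, and let $x$ be a relay between $J$ and $K$. Let $R_1$ be the cycle through $j_1,s_1,j_2,s_2$, and let $R_2$ be the cycle through $j_2,s_2,j_0,s_0$. Let $R_0$ be the union of the cycles through $j_0,s_0,J,K$ and through $j_1,s_1,J,K$. With indices modulo~3, the nodes common to $R_{i-1}$ and $R_i$ are $j_i$ and $s_i$.

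Let $\Gamma'$ be the game of this network with one change. For each $i$, we add~1 to the value that $j_i$ gives to its predecessor in $R_i$, and to the value that $s_i$ gives to its successor in $R_i$.

\begin{lemma}
\label{lem:cube}
The game $\Gamma'$ has no core-stable partition. If $x$ is deleted, it has one.
\end{lemma}

\begin{proof}
We first show that $R_0,R_1,R_2$ are the only flows. A flow $F$ contains a directed cycle. Suppose that the cycle passes through $K$. Then $F$ contains the paths from $K$ through $j_0$ to $s_0$ and through $j_1$ to $s_1$. An arc of $F$ outside $R_0$ would lead by (F1) to a second in-arc of $j_0$ or $j_1$, contradicting (F2). So $F=R_0$. If the cycle avoids $K$, then it is $R_1$ or $R_2$. Suppose that it is $R_1$. An arc of $F$ outside $R_1$ would lead by (F1) to the last arc of the path from $s_0$ to $j_2$ or of the path from $K$ to $j_1$, again contradicting (F2). So $F=R_1$. The case of $R_2$ is symmetric.

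If $A(S)=R_i$, then $j_i$ and $s_i$ have utility~2 in $S$, the other nodes of $R_i$ have utility~1, and any further members have utility~0. Any two of the flows share a node. So by $(*)$, an individually rational partition has at most one coalition $S$ with $A(S)\ne\emptyset$. If there is none, the nodes of $R_0$ block. If $A(S)=R_i$, the nodes of $R_{i+1}$ block.

Without $x$, let the nodes of $R_2$ form a coalition and leave the others alone. In a blocking coalition $S$ all utilities are positive, so $A(S)$ is $R_1$ or $R_2$. Either way $S$ contains $j_2$, which already has utility~2 and does not gain.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:asym}]
Take the network of Proposition~\ref{prop:network}. Put a relay $m_e$ on each arc $e$ that enters a switch, and put two relays $r,r'$ on one arc of the root cycle. Then subdivide every arc further, and call the result $N$. Take the disjoint union of the game of $N$ and the game $\Gamma'$, and add the following agents.
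\begin{itemize}
\item For each switch, with original in-arcs $e,e'$, add agents $t$ and $t'$ with
\[
v_t(t')=1,\qquad v_t(m_e)=v_t(m_{e'})=-1,\qquad v_{m_e}(t)=v_{m_{e'}}(t)=1.
\]
\item Add one agent $z$ with
\[
v_z(r)=1,\qquad v_z(r')=v_z(x)=-1,\qquad v_x(z)=5.
\]
\end{itemize}
All other new valuations are~0, and the maximum degree is~3. The graph is planar: each $t$ goes in the corner between the two in-arcs of its switch, $z$ goes next to the path from $r$ to $r'$, and $\Gamma'$ is attached by the single edge $zx$. The new edges and the three edges $j_is_i$ form a forest. Apart from them, the graph consists of subdivided arcs whose lengths we are free to choose. As in the proof of Theorem~\ref{thm:strict}, we choose lengths of at least $\max(g,2)$ whose parities make the graph bipartite. Then the girth is at least $g$.

We claim that the game has a core-stable partition if and only if $N$ has a dry setting. From now on, $A(S)$ refers to the arcs of $N$ only. Note that $(*)$ applies to them.

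\smallskip
$\impliedby$: Let $\sigma$ be dry. At each switch, form the coalition $\{t,t',m_e\}$, where $e$ is the original arc whose last piece is shut. Form $\{z,r,x\}$, partition the rest of $\Gamma'$ stably using Lemma~\ref{lem:cube}, and leave all other agents alone. No utility is negative.

Suppose that $S$ blocks, so that all its members have positive utility. Then $S$ contains no agent $t'$, and hence no agent $t$. Suppose that $S$ contains a node of $N$. Then $A(S)$ is non-empty, so it is a flow by $(*)$, and it contains a trimmed flow. As $\sigma$ is dry, this trimmed flow has a shut arc, and so it contains the whole subdivided arc $e$ ending there. Thus $m_e$ is in $S$ with its predecessor and its successor, and has utility~1. It had utility~1 before, a contradiction.

So $S$ contains no node of $N$. Without $r$, the agent $z$ cannot gain. Without $z$, the agent $x$ cannot exceed her utility of~5. Hence $S$ lies in the rest of $\Gamma'$, which was partitioned stably. This is a contradiction.

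\smallskip
$\implies$: Let $\pi$ be core-stable. By Lemma~\ref{lem:cube}, $x$ is with $z$. Individual rationality for $z$ then puts $r$ in this coalition and keeps $r'$ out of it. Every flow passes through both $r$ and $r'$, so $(*)$ gives $A(S)=\emptyset$ for all $S\in\pi$. Thus every node of $N$ has utility~0, except for the relays $m_e$ that are with the agent $t$ of their switch.

By individual rationality for $t$, each switch has at most one such relay. Choose a setting $\sigma$ that shuts the last piece of $e$ for each of these relays $m_e$. Suppose that some flow is open under $\sigma$. Take a trimmed open flow $F$, and let $S$ be its set of nodes. All members of $S$ have utility~0 in $\pi$. Every arc of $N$ has a relay at one end, and a relay in $S$ has both its arcs in $F$, so $A(S)=F$. Hence all members have utility at least~1 in $S$, and $S$ blocks $\pi$. This is a contradiction, so $\sigma$ is dry.
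\end{proof}

\section{Conclusions and Open Problems}

For additive hedonic games, the existence problems for the core and the strict core are tractable at maximum degree~2 and $\Sigma_2^p$-complete at maximum degree~3, even on planar bipartite graphs of large girth. For the strict core, it does not help to assume symmetric valuations in $\{-1,0,1\}$. For the core of symmetric games, hardness holds on planar graphs of maximum degree~4 and on bipartite graphs of maximum degree~5.

One case of the classification by degree is left: the core of symmetric games of maximum degree~3. We do not know whether such a game can have an empty core at all.

Two further questions concern the core of symmetric games. Our proofs give planarity and bipartiteness separately, and we do not know whether they can be combined, or whether the girth can be made large. Also, Theorem~\ref{thm:core} uses five positive weights, where Theorem~\ref{thm:strict} needs only one. Can the number of weights be reduced to match without raising the degree?

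\begin{thebibliography}{12}

\bibitem{Aziz2013}
Aziz, H., Brandt, F., Seedig, H.G.: Computing desirable partitions in additively separable hedonic games. Artificial Intelligence 195, 316--334 (2013)

\bibitem{Banerjee2001}
Banerjee, S., Konishi, H., S\"onmez, T.: Core in a simple coalition formation game. Social Choice and Welfare 18(1), 135--153 (2001)

\bibitem{Bogomolnaia2002}
Bogomolnaia, A., Jackson, M.O.: The stability of hedonic coalition structures. Games and Economic Behavior 38(2), 201--230 (2002)

\bibitem{Chen2023}
Chen, J., Cs\'aji, G., Roy, S., Simola, S.: Hedonic games with friends, enemies, and neutrals: Resolving open questions and fine-grained complexity. In: Proceedings of AAMAS (2023), arXiv:2203.09655

\bibitem{Gutner1996}
Gutner, S.: The complexity of planar graph choosability. Discrete Mathematics 159, 119--130 (1996), arXiv:0802.2668

\bibitem{Hanaka2024}
Hanaka, T., K\"ohler, N., Lampis, M.: Core stability in additively separable hedonic games of low treewidth. In: Proceedings of ISAAC, article 39 (2024), arXiv:2402.10815

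\bibitem{Lichtenstein1982}
Lichtenstein, D.: Planar formulae and their uses. SIAM Journal on Computing 11(2), 329--343 (1982)

\bibitem{Ohta2017}
Ohta, K., Barrot, N., Ismaili, A., Sakurai, Y., Yokoo, M.: Core stability in hedonic games among friends and enemies: Impact of neutrals. In: Proceedings of IJCAI (2017)

\bibitem{Peters2016}
Peters, D.: Graphical hedonic games of bounded treewidth. In: Proceedings of AAAI, pp. 586--593 (2016)

\bibitem{Peters2017}
Peters, D.: Precise complexity of the core in dichotomous and additive hedonic games. In: Proceedings of ADT, pp. 214--227 (2017), arXiv:1509.02333

\bibitem{Sung2010}
Sung, S.C., Dimitrov, D.: Computational complexity in additive hedonic games. European Journal of Operational Research 203(3), 635--639 (2010)

\bibitem{Woeginger2013}
Woeginger, G.J.: A hardness result for core stability in additive hedonic games. Mathematical Social Sciences 65(2), 101--104 (2013)

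\end{thebibliography}

\end{document}
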